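# An Explicit Counterexample for the Decell–Smiley Linear Combination Procedure

Claude

*Autonomous unpublished manuscript*

## Introduction

Decell and Smiley [1] proposed selecting $k$ linear features from $n$ measurements by applying one Householder transformation at a time. We use the formulation in Tally [2], with the notation of Definitions 1–3 below.

Call $\Psi:M_n^k\to\mathbb R$ a *criterion* if it is continuous and $\Psi(GM)=\Psi(M)$ for every invertible $k\times k$ matrix $G$. A *run* of the procedure is a sequence $H_1,H_2,\dots$ in $\mathcal H_n$ such that, for every $i\ge1$,

$$
\Psi([I_k|Z]H_iH_{i-1}\cdots H_1)=\max_{H\in\mathcal H_n}\Psi([I_k|Z]HH_{i-1}\cdots H_1).
$$

Its *iterates* are the matrices $[I_k|Z]H_i\cdots H_1$.

Decell and Smiley asked whether the procedure must reach an absolute extremum of $\Psi$. Tally [2] showed that it need not. His proof puts a topology on the set of $k$-dimensional subspaces, proves it normal, shows that the subspaces reachable by one reflection form a closed set, and adds a bump function to a function supplied by Urysohn's lemma. We know of no other proof in the literature. Here the result is obtained from one explicit formula and the inequality $4ab\le(a+b)^2$.

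**Theorem.** *Let $2\le k\le n-2$. For $M\in M_n^k$, let $B$ consist of the last $n-k$ columns of $M$, and put*

$$
t(M)=\operatorname{tr}\big(B^T(MM^T)^{-1}B\big),\qquad \Psi=t\,(2t-3).
$$

*Then $\Psi$ is a criterion that takes both positive and negative values, but vanishes at every iterate of every run. Hence no run reaches, or converges to, an absolute extremum of $\Psi$.*

The proof uses no auxiliary proposition. The restriction on $k$, implicit in [2], is necessary (Proposition 2). A variant of the formula recovers the freedom in [2] to place the maximum at any subspace not reachable by one reflection (Proposition 3). As in [2], the criteria are made for the purpose, and nothing is asserted about particular statistical criteria such as divergence.

Tally also found the least number of Householder transformations needed to produce a given row space. Proposition 1 gives a short proof of that result, without his division into cases or his intermediate value argument.

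The plan of the counterexample is Tally's: make the starting subspace better than all others within one reflection of it, and put a larger value farther away. The function $t$ is also known. It is the squared chordal distance, in the sense of Conway, Hardin and Sloane [3], from the row space of $M$ to the starting subspace. The proof of Proposition 1 adapts the classical Cartan–Dieudonné argument; see Scherk [4] for the corresponding minimal count for orthogonal transformations. No result from these papers is assumed.

## Preliminaries

Throughout, $1\le k<n$, and an empty product of matrices is the identity.

**Definition 1.** $M_n^k$ is the set of real $k\times n$ matrices of rank $k$, and $\Theta(M)\subset\mathbb R^n$ is the row space of $M$. We write $Z$ for the $k\times(n-k)$ zero matrix, and $E=\Theta([I_k|Z])=\operatorname{Span}\{e_1,\dots,e_k\}$.

**Definition 2.** $\mathcal H_n$ is the set of Householder transformations, or reflections, $I_n-2xx^T$, where the *normal* $x$ is a unit vector in $\mathbb R^n$.

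**Definition 3.** For $x\in\mathbb R^n$, the vector $x^U$ consists of the first $k$ coordinates and $x^L$ of the last $n-k$. An $n\times n$ matrix is *block diagonal* if it has the form $\operatorname{diag}(Q_1,Q_2)$ with square blocks of orders $k$ and $n-k$.

**Proposition 1** (Tally). *Let $v_1,\dots,v_k\in\mathbb R^n$ be linearly independent, with span $W$. The least $p\ge0$ for which there are $H_1,\dots,H_p\in\mathcal H_n$ with $\Theta([I_k|Z]H_1\cdots H_p)=W$ is*

$$
k-\dim(E\cap W)=\dim\operatorname{Span}\{v_1^L,\dots,v_k^L\}.
$$

*In particular, it is at most $\min(k,n-k)$.*

**Proof.** The two expressions agree because the map $w\mapsto w^L$ on $W$ has kernel $E\cap W$. Also $\Theta([I_k|Z]H_1\cdots H_p)=H_p\cdots H_1E$, so we must count the reflections needed to carry $E$ onto $W$.

Suppose $p$ reflections do so. The vectors of $E$ orthogonal to all $p$ normals form a subspace of dimension at least $k-p$. They are fixed by each reflection, and so lie in $W$. Thus $p\ge k-\dim(E\cap W)$.

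Conversely, let $V\ne W$ be any $k$-dimensional subspace. Choose unit vectors $v\in V$ and $w\in W$, both orthogonal to $V\cap W$. They are distinct, since otherwise $v$ would lie in $V\cap W$. The reflection $H$ with normal $(v-w)/\|v-w\|$ fixes $V\cap W$ pointwise and sends $v$ to $w$. Hence $\dim(HV\cap W)>\dim(V\cap W)$. Starting from $V=E$ and repeating, we reach $W$ in at most $k-\dim(E\cap W)$ steps. ∎

**Proposition 2.** *If $k=1$ or $k=n-1$, then for every criterion the first iterate of every run is an absolute maximum.*

**Proof.** By Proposition 1, every $k$-dimensional subspace other than $E$ equals $\Theta([I_k|Z]H)$ for some $H\in\mathcal H_n$. So does $E$, by taking the normal $e_1$. A criterion depends only on the row space, so the first step maximizes it over all of $M_n^k$. ∎

## Construction of the criterion $\Psi$

**Proof of the Theorem.** The matrix $B^T(MM^T)^{-1}B$ is continuous in $M$ and is unchanged when $M,B$ are replaced by $GM,GB$ with $G$ invertible. Thus $\Psi$ is a criterion.

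If $M$ has orthonormal rows, then $t(M)$ is the sum of the squares of the entries of $B$. Since $2\le k\le n-2$, the rows $e_3,\dots,e_{k+2}$ give $t=2$ and $\Psi=2$, while the rows $e_2,\dots,e_{k+1}$ give $t=1$ and $\Psi=-1$.

Consider step $i$ of a run. Suppose the orthogonal matrix $Q=H_{i-1}\cdots H_1$ is block diagonal, say $Q=\operatorname{diag}(Q_1,Q_2)$, as it is when $i=1$. For any $H=I_n-2xx^T\in\mathcal H_n$, the matrix $M=[I_k|Z]HQ$ has orthonormal rows, and

$$
B=-2x^U(x^L)^TQ_2,\qquad
t(M)=4\|x^U\|^2\|x^L\|^2\le\big(\|x^U\|^2+\|x^L\|^2\big)^2=1. \tag{1}
$$

Therefore $\Psi(M)\le0$, with equality exactly when $x^U=0$ or $x^L=0$, that is, when $H$ is block diagonal. Equality does occur, for example at $x=e_1$. So the maximum at step $i$ is $0$, and every maximizer $H_i$ is block diagonal. Then $H_iQ$ is block diagonal too, and by induction $\Psi$ vanishes at every iterate. ∎

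The same computation lets us prescribe the location of the maximum. By Proposition 1, the rank hypothesis below says exactly that $\Theta(N)$ cannot be reached from $E$ with at most one reflection.

**Proposition 3.** *Let $N\in M_n^k$, and suppose its last $n-k$ columns have rank at least $2$. Then there is a criterion $\Psi_N$ with absolute maximum $\Psi_N(N)=1$ for which every iterate of every run has row space $E$ and value $0$.*

**Proof.** Let $\lambda_1,\dots,\lambda_{n-k}\ge0$ be the eigenvalues of $S=B^T(MM^T)^{-1}B$, and put

$$
s(M)=(\operatorname{tr}S)^2-\operatorname{tr}(S^2)=2\sum_{j<l}\lambda_j\lambda_l .
$$

Since $S$ and $B$ have the same rank, $s(M)=0$ exactly when $\operatorname{rank}B\le1$. In particular $s(N)>0$, and

$$
\Psi_N=\min\Big\{1,\ \frac{1+t(N)}{s(N)}\,s-t\Big\}
$$

is a criterion with absolute maximum $1$ at $N$.

For the matrices $M$ in (1), $B$ has rank at most $1$. Hence $\Psi_N(M)=-t(M)\le0$, with equality exactly when $H$ is block diagonal. The induction above now shows that every product $H_i\cdots H_1$ is block diagonal. Every iterate therefore has row space $E$ and value $0$. ∎
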